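\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{hyp}{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Short Proof of Identification in Difference-in-Differences without Stayers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

When a treatment such as rainfall moves for every unit between two dates, a difference-in-differences design has no exact control group. De Chaisemartin, D'Haultf\oe{}uille and Vazquez-Bare (2024), henceforth CDV, show that a weighted average of treatment-effect slopes can still be recovered, by using as controls the units whose treatment barely moves. This note gives a shorter proof of their theorem. The regression of the outcome change on the two treatments equals an intercept plus a bounded slope times the treatment change. The controls' limiting mean is the intercept, the target parameter is an average of the slope, and the theorem can be read off this one equation. The equation is not new: CDV display it to interpret their parametric model, though their proof does not use it. I also show that a support condition needed to define their formula does not follow from their assumptions as printed, and I settle what happens when it fails.

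\section{Model, assumptions and target parameter}

In period $t\in\{1,2\}$, a unit receives a scalar treatment $D_t$, with support $\mathcal D_t$. Its potential outcomes are $Y_t(d_1,d_2)$, for $(d_1,d_2)$ in the support $\mathcal D$ of $(D_1,D_2)$, and $Y_t=Y_t(D_1,D_2)$ is observed. The symbol $\Delta$ denotes a change from period one to period two, and $S:=\sgn(\Delta D)$. Relations between random variables hold almost surely (a.s.). The four assumptions below are those of CDV.

\begin{hyp}\label{a:static} (Static outcomes)
$Y_t(d_1,d_2)$ is a function of $d_t$ alone, written $Y_t(d_t)$.
\end{hyp}

\begin{hyp}\label{a:trends} (Parallel trends)
With $\Delta Y(d):=Y_2(d)-Y_1(d)$,
$$E(\Delta Y(D_1)\mid D_1,D_2)=E(\Delta Y(D_1)\mid D_1).$$
\end{hyp}

\begin{hyp}\label{a:lip} (Boundedness and Lipschitz continuity)
The sets $\mathcal D_1$ and $\mathcal D_2$ are bounded. For some random variable $\overline Y\ge0$ and some finite constant $K$, $E(\overline Y\mid D_1,D_2)\le K$ and $|Y_t(d)-Y_t(d')|\le\overline Y|d-d'|$ for $t\in\{1,2\}$ and all $d,d'\in\mathcal D_t$.
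\end{hyp}

\begin{hyp}\label{a:quasi} (Quasi-stayers only)
$\Delta D\ne0$ a.s., and $P(|\Delta D|\le\eta)>0$ for every $\eta>0$.
\end{hyp}

The target parameter averages the units' slopes $B$, with weights proportional to $|\Delta D|$:
$$B:=\frac{Y_2(D_2)-Y_2(D_1)}{\Delta D},\qquad \theta_0:=\frac{E(B\,|\Delta D|)}{E|\Delta D|}.$$
Like CDV, I take for granted that $Y_2(D_1)$ and $E(S\Delta Y)$ exist: throughout, $D_1\in\mathcal D_2$ a.s.\ and $E|\Delta Y|<\infty$.

\medskip
The controls' mean $E(\Delta Y\mid D_1,|\Delta D|\le\eta)$ is the average of $E(\Delta Y\mid D_1,D_2)$ over the window $|\Delta D|\le\eta$, under the conditional law of $D_2$ given $D_1$. One version of that law is used for all $\eta$, so exceptional null sets do not depend on $\eta$. These averages are a.s.\ defined exactly when
\begin{equation}\label{eq:support}
P(|\Delta D|\le\eta\mid D_1)>0\quad\text{a.s., for every }\eta>0.
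\end{equation}
Condition \eqref{eq:support} is therefore implicit in the statement of CDV's theorem, and it is the first fact their proof invokes. Section \ref{s:support} returns to it.

\section{Identification}

\begin{thm}\label{t:main} (CDV, Theorem 1)
Suppose that Assumptions \ref{a:static}--\ref{a:quasi} hold and that the controls' means are defined, as in \eqref{eq:support}. Then the limit below exists a.s., and
\begin{equation}\label{eq:formula}
\theta_0=\frac{E(S\Delta Y)-\zeta_0}{E|\Delta D|},\qquad
\zeta_0:=E\Big[S\lim_{\eta\downarrow0}E(\Delta Y\mid D_1,|\Delta D|\le\eta)\Big].
\end{equation}
\end{thm}

The proof is in the appendix and relies only on elementary properties of conditional expectations. It writes $E(\Delta Y\mid D_1,D_2)=\alpha+\beta\Delta D$, where $\alpha$ depends only on $D_1$ and $|\beta|\le K$. Averaging this equation near $\Delta D=0$ gives $\alpha$, and averaging it against $S$ gives \eqref{eq:formula}.

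\medskip
The only other proof I know is that of CDV, in the appendix of their February 2024 preprint. They split the controls' mean into a treatment effect and a trend. They bound the effect by a chain of four inequalities, conditional on the window. They then use parallel trends twice, to move the trend from the window to $D_1$ and from $D_1$ to $(D_1,D_2)$. The passage from the resulting limit to \eqref{eq:formula}, which requires the split a second time, is left to the reader.

\medskip
I keep their split and their use of the Lipschitz condition, but condition on both treatments before any window is introduced. The split and parallel trends are then each used once, and the chain of inequalities reduces to $|B|\le\overline Y$. Potential outcomes are never conditioned on a window, and the last step takes one line. The original proof is already short, so the gain lies in the number of steps, not in the tools.

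\medskip
The intercept-and-slope viewpoint comes from panel models with correlated random coefficients (Chamberlain, 1982). In such models, Graham and Powell (2012) learn about time effects from units whose regressors change little. With exact stayers, the regression equation above amounts to Lemma 1 of de Chaisemartin et al.\ (2026). Designs without stayers in which all units start untreated are studied by de Chaisemartin et al.\ (2025), and Chen (2026) uses quasi-stayers in a changes-in-changes model.

\section{Baseline treatments without quasi-stayers}\label{s:support}

CDV present \eqref{eq:support} as a consequence of Assumption \ref{a:quasi}, but it is stronger. Let $D_1$ be uniform on $[0,1]$, let $D_2=2D_1$ and, for a real number $c$, let
$$Y_1(d)=0,\qquad Y_2(d)=c\,(d-D_2).$$
Assumptions \ref{a:static}--\ref{a:quasi} hold, with $\Delta Y(D_1)=-cD_1$ and $\overline Y=|c|$, but $P(|\Delta D|\le\eta\mid D_1)=0$ whenever $D_1>\eta$. The observed outcomes are zero for every $c$, while $\theta_0=c$. Thus no formula can identify $\theta_0$ under Assumptions \ref{a:static}--\ref{a:quasi} alone.

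\medskip
The next result covers all the cases where \eqref{eq:support} fails. It plays no part in the proof of Theorem \ref{t:main}. Let $r(D_1)$ be the smallest point in the support of $|\Delta D|$ given $D_1$. The controls' mean is undefined for small $\eta$ precisely on the event $N:=\{r(D_1)>0\}$, and \eqref{eq:support} says that $P(N)=0$.

\begin{thm}\label{t:support}
Suppose that Assumptions \ref{a:static}--\ref{a:quasi} hold.
\begin{enumerate}
\item If $E(S\mid D_1)=0$ a.s.\ on $N$, then \eqref{eq:formula} holds, whichever integrable function of $D_1$ replaces the undefined limit on $N$.
\item Otherwise, every real number is the value of $\theta_0$ in some model that satisfies Assumptions \ref{a:static}--\ref{a:quasi} and has the same observed variables.
\end{enumerate}
\end{thm}

Hence, formula \eqref{eq:formula} is valid whenever CDV's assumptions identify $\theta_0$ at all.

\section*{Appendix: proofs}

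\subsection*{Proof of Theorem \ref{t:main}}

By Assumption \ref{a:static}, $\Delta Y=\Delta Y(D_1)+B\Delta D$. By Assumption \ref{a:lip}, $|B|\le\overline Y$, so both terms are integrable and $\beta:=E(B\mid D_1,D_2)$ satisfies $|\beta|\le K$. With $\alpha:=E(\Delta Y(D_1)\mid D_1)$, Assumption \ref{a:trends} gives
\begin{equation}\label{eq:reg}
E(\Delta Y\mid D_1,D_2)=\alpha+\beta\,\Delta D.
\end{equation}
On the window $|\Delta D|\le\eta$, \eqref{eq:reg} is within $K\eta$ of $\alpha$, which depends only on $D_1$. Its average $E(\Delta Y\mid D_1,|\Delta D|\le\eta)$ is therefore also within $K\eta$ of $\alpha$, so the limit in $\zeta_0$ equals $\alpha$. Multiplying \eqref{eq:reg} by $S$ and taking expectations,
$$E(S\Delta Y)=E(S\alpha)+E(\beta\,|\Delta D|)=\zeta_0+\theta_0\,E|\Delta D|.\qquad\Box$$

\subsection*{Proof of Theorem \ref{t:support}}

1. The preceding proof uses \eqref{eq:support} only to form the window averages. Without it, the proof still shows that the limit equals $\alpha$ outside $N$, and that $E(S\Delta Y)=E(S\alpha)+\theta_0E|\Delta D|$. By hypothesis, $E[S\,1_Nf(D_1)]=0$ for any integrable $f(D_1)$. So $N$ contributes nothing to $E(S\alpha)$ or to $\zeta_0$, and these two numbers are equal.

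\medskip\noindent
2. Let $h:=r(D_1)E(S\mid D_1)$. Then $|h|\le r(D_1)\le|\Delta D|$ and, by hypothesis,
$$E(Sh)=E\big[r(D_1)E(S\mid D_1)^2\big]>0.$$
For a real number $c$, keep $D_1$, $D_2$ and $Y_1(\cdot)$, and replace $Y_2(d)$ by
$$Y_2(d)+c\,h\,\frac{d-D_2}{\Delta D}.$$
The observed variables are unchanged, and Assumptions \ref{a:static} and \ref{a:quasi} still hold. Assumption \ref{a:trends} holds because $\Delta Y(D_1)$ shifts by $-ch$, a function of $D_1$. Assumption \ref{a:lip} holds with $\overline Y+|c|$ in place of $\overline Y$. Finally, $B$ shifts by $ch/\Delta D$, so $\theta_0$ shifts by $c\,E(Sh)/E|\Delta D|$, which takes every real value as $c$ varies. $\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Chamberlain, G. (1982). ``Multivariate Regression Models for Panel Data.'' \emph{Journal of Econometrics} 18(1): 5--46.
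\item Chen, Z. (2026). ``Changes-in-Changes with a Continuous Treatment.'' arXiv:2612.32154.
\item de Chaisemartin, C., D. Ciccia, X. D'Haultf\oe{}uille and F. Knau (2025). ``Two-way Fixed Effects and Differences-in-Differences in Heterogeneous Adoption Designs without Stayers.'' CREST Working Paper 2025-01.
\item de Chaisemartin, C., X. D'Haultf\oe{}uille, D. Sow, G. Vazquez-Bare and F. Pasquier (2026). ``Difference-in-Differences for Continuous Treatments and Instruments with Stayers.'' arXiv:2201.06898, version of November 19, 2026.
\item de Chaisemartin, C., X. D'Haultf\oe{}uille and G. Vazquez-Bare (2024). ``Difference-in-Difference Estimators with Continuous Treatments and No Stayers.'' \emph{AEA Papers and Proceedings} 114: 610--613.
\item Graham, B. S. and J. L. Powell (2012). ``Identification and Estimation of Average Partial Effects in `Irregular' Correlated Random Coefficient Panel Data Models.'' \emph{Econometrica} 80(5): 2105--2152.
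\end{list}

\end{document}
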